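# A short proof and a correction of the limit theorem for adaptive estimation in spatially varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Cui stated a convergence rate and a normal limit for a local likelihood estimator of spatially varying coefficients in which the error density is estimated from residuals. Their proof treats a known density and passes to the estimated one by a citation. We derive both known-density results from one quadratic expansion, under their conditions with $nh^2\to\infty$ and a continuous, nondegenerate local design. For the estimated density, two examples show that the printed statement is false. We prove a corrected statement directly, assuming in addition a regular design on a compact convex region, errors with all moments, and $n^{-1/4+\alpha}\le h\le n^{-\alpha}$ for some $\alpha>0$. The rate and covariance are as printed, but the intercept has an extra bias. Adding the mean residual removes it.

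**Keywords:** adaptive estimation; asymptotic normality; local likelihood; spatially varying coefficient models

**Mathematics Subject Classification:** 62G05, 62G20

## 1. Introduction

A regression relationship that changes across a region $D\subseteq\mathbb R^2$ can be described by the spatially varying coefficient model

$$y_i=\mathbf x_i^\top\boldsymbol\beta(\mathbf u_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\mathbf u_i\in D$ is a random location, $\mathbf x_i\in\mathbb R^p$ has first entry $1$, and the errors have mean zero, finite variance and density $f$. The aim is to estimate $\boldsymbol\beta$ at a point $\mathbf u_0$ as accurately as if $f$ were known.

Linton and Xiao [2] constructed an estimator of this adaptive kind for ordinary nonparametric regression. Chen, Wang and Yao [3] treated varying coefficients, and Liu and Cui [1] treated (1.1). The proof in [1] appeals to [2] to replace the estimated density by $f$. It then makes two separate expansions, one for the rate and one for the limit law. The replacement is the difficult step. Samb [4] studied how a pilot regression affects a density estimate built from its residuals. Young, Shah and Samworth [5] explained that plugging in an estimated score can cause substantial bias. They avoid it with a different, cross-fitted estimator, which includes a correction by averaged residuals.

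In this study we simplify the known-density argument and prove the replacement directly. The replacement is invalid under the conditions of [1] alone (Section 3), so **the main theorem of [1] cannot be proved as printed**. We obtain its full conclusion for a known density. For the estimated density we obtain a corrected conclusion under three further conditions, on the design, the tails and the bandwidth. We use the estimator of [1] itself, with no trimming, sample splitting or symmetry assumption.

Two observations keep the proof short. First, completing one square gives existence, rate and limit law together. Second, $f$ is a function of one variable, so up to a translation it is estimated faster than the surface $\boldsymbol\beta$. Integration by parts and the Cauchy–Schwarz inequality then compare the two likelihoods, even though the density estimate uses the same observations. No expansion of an estimated score or Hessian is needed.

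The individual devices are known. Locating a maximizer by a quadratic approximation follows Hjort and Pollard [6]. Integration by parts against an empirical distribution function goes back at least to Nadaraya [7]. Adding a small constant to a density estimate is familiar in adaptive estimation [8]. Inequality (A.8) is the discrete form of the variance bound for Skorokhod integrals; see [9].

Section 2 defines the estimator and states the theorems. Section 3 gives the counterexamples, and Section 4 concludes. The conditions and proofs are in Appendix A.

## 2. Adaptive kernel estimation and its limit law

Let $K$ be a kernel, $h$ a bandwidth and $h_0=h/\log n$. Write

$$N=nh^2,\qquad a=N^{-1/2}+h^2,\qquad \mathbf H=\operatorname{diag}(1,h,h)\otimes\mathbf I_p .$$

The target $\boldsymbol\theta\in\mathbb R^{3p}$ stacks $\boldsymbol\beta$, $\partial_1\boldsymbol\beta$ and $\partial_2\boldsymbol\beta$ at $\mathbf u_0$. We represent a candidate $\boldsymbol\vartheta$ by $\mathbf t=\mathbf H(\boldsymbol\vartheta-\boldsymbol\theta)$. Put

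$$\mathbf v_i=\frac{\mathbf u_i-\mathbf u_0}{h},\quad w_i=K(\|\mathbf v_i\|),\quad \mathbf z_i=\binom{1}{\mathbf v_i}\otimes\mathbf x_i,\quad r_i=\mathbf x_i^\top\boldsymbol\beta(\mathbf u_i)-\mathbf z_i^\top\mathbf H\boldsymbol\theta .$$

The candidate has residuals $y_i-\mathbf z_i^\top\mathbf H\boldsymbol\vartheta=\varepsilon_i+s_i$, where $s_i=r_i-\mathbf z_i^\top\mathbf t$. With $\rho=\log f$, the local log-likelihood for a known density is

$$L(\mathbf t)=\frac1N\sum_{i=1}^n w_i\,\rho(\varepsilon_i+s_i). \tag{2.1}$$

For an unknown density, let $\tilde{\boldsymbol\beta}$ be the local linear least squares estimator with kernel $K$ and bandwidth $h$, and let $\tilde\varepsilon_j=y_j-\mathbf x_j^\top\tilde{\boldsymbol\beta}(\mathbf u_j)$. Set $\kappa(e)=K(e/h_0)/(h_0\int K)$. Up to a positive factor and an additive constant, the criterion (2.6) of [1] is

$$Q(\mathbf t)=\frac1N\sum_{i:\,w_i>0} w_i\log\tilde f_{-i}(\varepsilon_i+s_i),\qquad \tilde f_{-i}(e)=\frac1n\sum_{j\ne i}\kappa(e-\tilde\varepsilon_j). \tag{2.2}$$

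As in the proof in [1], maximization is local, over a ball with radius of order $a$. Precisely, $\hat{\boldsymbol\theta}$ is a *consistent maximizer* of a criterion if

$$\hat{\mathbf t}=\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)=O_p\{(nh^2)^{-1/2}+h^2\} \tag{2.3}$$

and, with probability tending to one, the criterion attains at $\hat{\mathbf t}$ a finite maximum over $\|\mathbf t-\hat{\mathbf t}\|\le a$.

Let $q$ be the density of $\mathbf u_i$ and $\mathcal H_{\beta_k}$ the Hessian of $\beta_k$. Define

$$\boldsymbol\Gamma(\mathbf u)=E(\mathbf x_i\mathbf x_i^\top\mid\mathbf u_i=\mathbf u),\qquad \gamma_{ij}=\int_{\mathbb R^2} v_1^iK^j(\|\mathbf v\|)\,d\mathbf v,\qquad \mathcal I=E\rho'(\varepsilon)^2,$$

$$\mathbf S=\operatorname{diag}(\gamma_{01},\gamma_{21},\gamma_{21})\otimes\boldsymbol\Gamma(\mathbf u_0),\qquad \boldsymbol\Lambda=\operatorname{diag}(\gamma_{02},\gamma_{22},\gamma_{22})\otimes\boldsymbol\Gamma(\mathbf u_0),$$

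$$\boldsymbol\Sigma=\frac{\mathbf S^{-1}\boldsymbol\Lambda\mathbf S^{-1}}{\mathcal I\,q(\mathbf u_0)},\qquad \mathbf B(\mathbf u)=\frac{\gamma_{21}}{2\gamma_{01}}\big(\operatorname{tr}\mathcal H_{\beta_k}(\mathbf u)\big)_{k=1}^p,\qquad \mathbf b=(1,0,0)^\top\otimes\mathbf B(\mathbf u_0).$$

The vector $\mathbf b$ equals the bias coefficient $\frac12\mathbf S^{-1}\sum_k\operatorname{tr}(\mathcal H_{\beta_k})\boldsymbol\psi_k$ of [1]. We read the bias remainder there, as usual, as a vector of order $o_p(h^2)$.

**Theorem 2.1 (known density).** *Under conditions 1)–6) of Appendix A, $L$ has a consistent maximizer, and every consistent maximizer satisfies*

$$\sqrt{nh^2}\,\big\{\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)-h^2\mathbf b+o_p(h^2)\big\}\xrightarrow{D}\mathcal N(\mathbf 0,\boldsymbol\Sigma). \tag{2.4}$$

Theorems 2.1 and 2.2 of [1] assert (2.3) and (2.4) for $Q$. The correct statement involves the first coordinate vector $\mathbf e_1\in\mathbb R^{3p}$ and the average bias coefficient of the pilot fit,

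$$\mu=E\{\mathbf x_1^\top\mathbf B(\mathbf u_1)\}.$$

**Theorem 2.2 (estimated density).** *Under conditions 1)–9) of Appendix A, $Q$ has a consistent maximizer, and every consistent maximizer satisfies*

$$\sqrt{nh^2}\,\big\{\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)-h^2(\mathbf b+\mu\mathbf e_1)+o_p(h^2)\big\}\xrightarrow{D}\mathcal N(\mathbf 0,\boldsymbol\Sigma). \tag{2.5}$$

*In particular, $\hat{\boldsymbol\theta}$ satisfies (2.4) if $\mu=0$ or $nh^6\to0$. The corrected estimator $\hat{\boldsymbol\theta}+(n^{-1}\sum_j\tilde\varepsilon_j)\mathbf e_1$ satisfies (2.4) without either restriction.*

## 3. Two counterexamples

In both examples $p=1$, the locations are uniform on $[0,1]^2$, $\mathbf u_0$ is the centre, and $h=n^{-1/6}$. The kernel is smooth and satisfies condition 1). All the conditions listed in [1] then hold.

**Example 1 (the printed bias is incomplete).** Take standard normal errors and $\beta(\mathbf u)=\|\mathbf u\|^2$. Then $\mathbf B$ is the constant $2\gamma_{21}/\gamma_{01}$, so $\mu\mathbf e_1=\mathbf b\ne\mathbf 0$. By Theorem 2.2, every consistent maximizer of $Q$ satisfies

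$$n^{1/3}\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{D}\mathcal N(2\mathbf b,\boldsymbol\Sigma).$$

Formula (2.4) would give the mean $\mathbf b$.

**Example 2 (a tail condition is needed).** Take $t_3$ errors and $\beta\equiv0$. We claim that, with probability tending to one, $Q=-\infty$ on the whole ball $\|\mathbf t\|\le h_0$. Since $h_0/a\to\infty$, every estimator with the rate (2.3) then has criterion value $-\infty$ with probability tending to one.

First, with probability tending to one, $\max_j|\varepsilon_j|\le n^{2/5}$. Errors truncated at this level are still centred. Apply Bernstein's inequality to the representation in Lemma A.2 with these truncated errors; that lemma needs only a finite variance. A union bound gives

$$P\big(\max_j|\tilde\varepsilon_j-\varepsilon_j|>h_0\big)\le o(1)+2n\exp(-cn^{1/10}/\log n)\to0 .$$

Next, the number of indices with $w_i>0$ is of order $n^{2/3}$, while $P(\varepsilon>n^{5/24})\asymp n^{-5/8}$. So, with probability tending to one, there is a first such index $i$ with $\varepsilon_i>n^{5/24}$. Given the design, $i$ and $\varepsilon_i$, every other error has density at most $2f$. Since $f(e)\le Ce^{-4}$, the probability that one of them lies within $4h_0$ of $\varepsilon_i$ is at most $Cnh_0n^{-5/6}=C/\log n$.

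Outside these exceptional events, for all $j\ne i$ and $\|\mathbf t\|\le h_0$,

$$|\varepsilon_i+s_i-\tilde\varepsilon_j|\ge(4-\sqrt2-1)h_0>h_0 .$$

Hence $\tilde f_{-i}(\varepsilon_i+s_i)=0$, which proves the claim.

## 4. Concluding remarks

Under conditions 1)–9), estimating the error density has a single first-order effect: it translates the local likelihood by the average error of the pilot fit. This explains both the unchanged covariance and the extra intercept bias.

Condition 9) includes the usual optimal order $h\asymp n^{-1/6}$ and a range on either side of it. We do not claim that conditions 7)–9) are minimal, although Example 2 shows that 8) cannot simply be dropped. Bandwidths outside 9) are covered here only for a known density. The algorithm in [1] uses a Gaussian kernel, but its theorems, like ours, assume bounded support.

## A. Appendix

Both theorems assume model (1.1) and the following conditions.

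1) $K$ is nonnegative, even, not identically zero, supported in $[-1,1]$, and has two bounded derivatives.
2) The triples $(\mathbf x_i,\mathbf u_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $(\mathbf x_i,\mathbf u_i)$, and $\mathbf x_i$ is bounded.
3) $f>0$, $\rho'''$ is bounded, $E\rho'(\varepsilon)=0$ and $\mathcal I<\infty$.
4) $\mathbf u_0$ is interior to $D$. At $\mathbf u_0$, $q$ is continuous and positive, and $\boldsymbol\Gamma$ is continuous and positive definite.
5) $h\to0$ and $nh^2\to\infty$.
6) Each $\beta_k$ has bounded continuous third derivatives.

These are the conditions of [1], with the following changes. We omit its fourth derivative of $f$ and second derivative of $q$. We list the requirements on $\boldsymbol\Gamma$ and the sign of $K$, which it uses tacitly. We replace $nh\to\infty$ by $nh^2\to\infty$, since for $h=n^{-3/4}$ all the weights vanish with probability tending to one.

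Theorem 2.2 also assumes the following.

7) $D$ is compact and convex. On $D$, $q$ is continuous and positive, and $\boldsymbol\Gamma$ is continuous and positive definite.
8) $E|\varepsilon|^r<\infty$ for every $r>0$.
9) $n^{-1/4+\alpha}\le h\le n^{-\alpha}$ for some $\alpha>0$ and all large $n$.

Below, $c$ and $C$ are positive constants and $n$ is large. "Locally uniformly" means uniformly on $\|\mathbf t\|\le Ma$ for each fixed $M$. On such a ball, $|s_i|\le Ca$ whenever $w_i>0$.

### A.1. Known density

**Lemma A.1.** *Let $\mathbf A$ be a fixed positive definite matrix and $\mathbf t_n=O_p(a)$. Suppose that an upper semicontinuous random criterion satisfies, locally uniformly,*

$$F(\mathbf t)=c_n-\tfrac12(\mathbf t-\mathbf t_n)^\top\mathbf A(\mathbf t-\mathbf t_n)+o_p(a^2), \tag{A.1}$$

*where $c_n$ is finite and free of $\mathbf t$. Then $F$ has a consistent maximizer, and every consistent maximizer satisfies $\hat{\mathbf t}=\mathbf t_n+o_p(a)$.*

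**Proof.** Fix $0<\delta<1$. If $\|\mathbf t-\mathbf t_n\|\ge\delta a$, a step of length $\delta a$ towards $\mathbf t_n$ raises the quadratic in (A.1) by at least $\lambda_{\min}(\mathbf A)\delta^2a^2/2$, which dominates the remainder. So a random point of order $O_p(a)$ that no such step improves is within $\delta a$ of $\mathbf t_n$, with probability tending to one.

This applies to every consistent maximizer. It also applies to a maximizer over the closed ball of radius $2a$ about $\mathbf t_n$, which is therefore a consistent maximizer. ∎

**Proof of Theorem 2.1.** Since $|\rho''(e)|\le C(1+|e|)$, the variable $\rho''(\varepsilon)$ has finite variance. Both $f'=\rho'f$ and $f''=(\rho''+\rho'^2)f$ are integrable, so $\int f''=0$. Thus $E\rho''(\varepsilon)=-\mathcal I$, and $\mathcal I>0$ because $f$ is not constant.

When $w_i>0$, we have $r_i=\frac{h^2}2\sum_kx_{ik}\mathbf v_i^\top\mathcal H_{\beta_k}(\mathbf u_0)\mathbf v_i+O(h^3)$. The substitution $\mathbf u=\mathbf u_0+h\mathbf v$ and radial symmetry give

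$$\frac{E\,w_1\mathbf z_1\mathbf z_1^\top}{h^2}\to q(\mathbf u_0)\mathbf S,\qquad \frac{E\,w_1\mathbf z_1r_1}{h^4}\to q(\mathbf u_0)\mathbf S\mathbf b,\qquad \frac{E\,w_1^2\mathbf z_1\mathbf z_1^\top}{h^2}\to q(\mathbf u_0)\boldsymbol\Lambda. \tag{A.2}$$

Put $\mathbf A=\mathcal Iq(\mathbf u_0)\mathbf S$. Then

$$\frac1N\sum_iw_i\rho''(\varepsilon_i)\mathbf z_i\mathbf z_i^\top\xrightarrow{P}-\mathbf A,\qquad \frac1{Nh^2}\sum_iw_i\rho''(\varepsilon_i)\mathbf z_ir_i\xrightarrow{P}-\mathbf A\mathbf b,$$

because the means converge and every entry has variance $O(1/N)$.

Expand $\rho(\varepsilon_i+s_i)$ to second order in $s_i$. The remainders contribute at most $Ca^3N^{-1}\sum_iw_i=O_p(a^3)$ to $L$. With $\mathbf V=N^{-1}\sum_iw_i\mathbf z_i\rho'(\varepsilon_i)$, we obtain, locally uniformly,

$$L(\mathbf t)=L(\mathbf 0)+\mathbf t^\top(h^2\mathbf A\mathbf b-\mathbf V)-\tfrac12\mathbf t^\top\mathbf A\mathbf t+o_p(a^2).$$

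This has the form (A.1) with

$$\mathbf t_n=h^2\mathbf b-\mathbf A^{-1}\mathbf V. \tag{A.3}$$

The summands of $\sqrt N\,\mathbf V$ are independent and centred. Their Lindeberg sum at level $\delta$ is at most $CE[\rho'(\varepsilon)^2\mathbb 1\{|\rho'(\varepsilon)|>c\delta\sqrt N\}]\to0$. By (A.2), $\sqrt N\,\mathbf A^{-1}\mathbf V\xrightarrow{D}\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. In particular $\mathbf t_n=O_p(a)$. Lemma A.1 completes the proof, since $o_p(a)=o_p(h^2)+o_p(N^{-1/2})$. ∎

### A.2. Estimated density

Let $\Delta_j=\varepsilon_j-\tilde\varepsilon_j$ be the error of the $j$th pilot fitted value, and let $m=n^{-1}\sum_j\Delta_j$. We shall show that $Q(\mathbf t)$ equals $L(\mathbf t-m\mathbf e_1)$ up to a constant and $o_p(a^2)$.

**Lemma A.2.** *Assume 1)–7) and 9). On an event determined by the design, with probability tending to one,*

$$\Delta_j=d_j+\sum_l\ell_{jl}\varepsilon_l,\qquad |d_j|\le Ch^2,\qquad |\ell_{jl}|\le C/N .$$

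*The coefficients depend only on the design, and each row and column of $(\ell_{jl})$ has at most $CN$ nonzero entries. Moreover, $m=h^2\mu+o_p(a)$.*

**Proof.** Let $w_{jl},\mathbf z_{jl},r_{jl}$ be $w_l,\mathbf z_l,r_l$ formed with centre $\mathbf u_j$, and put

$$\mathbf S_j=\frac1N\sum_lw_{jl}\mathbf z_{jl}\mathbf z_{jl}^\top,\qquad \mathbf R_j=\frac1{Nh^2}\sum_lw_{jl}\mathbf z_{jl}r_{jl}.$$

The normal equations give $\ell_{jl}=N^{-1}w_{jl}\mathbf z_{jj}^\top\mathbf S_j^{-1}\mathbf z_{jl}$ and $d_j=h^2\mathbf z_{jj}^\top\mathbf S_j^{-1}\mathbf R_j$.

Given $\mathbf u_j$, each of $\mathbf S_j$, $\mathbf R_j$ and $N^{-1}\#\{l:\|\mathbf u_l-\mathbf u_j\|\le h\}$ is a sum of independent terms of size $O(1/N)$, with bounded mean and variance $O(1/N)$. Since $N\ge\sqrt n$, Bernstein's inequality and a union bound put them within $o_p(1)$ of their conditional means, uniformly in $j$.

By convexity, every point of $D$ is the vertex of a sector in $D$ of fixed radius and angle. With 7), this bounds the eigenvalues of $E(\mathbf S_j\mid\mathbf u_j)$ away from zero. The assertions about $d_j$ and $\ell_{jl}$ follow.

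The limits (A.2) hold uniformly over centres farther than $h$ from $\partial D$. For these centres, $d_j=h^2\{\mathbf x_j^\top\mathbf B(\mathbf u_j)+o_p(1)\}$ uniformly. The other centres are a fraction $o_p(1)$ of the sample, so $n^{-1}\sum_jd_j=h^2\mu+o_p(h^2)$. Finally, the column sums of $(\ell_{jl})$ are bounded, so $n^{-1}\sum_{j,l}\ell_{jl}\varepsilon_l=O_p(n^{-1/2})=o_p(a)$. ∎

From now on assume 1)–9), and set

$$\eta=\alpha/10,\qquad T=[-2n^\eta,2n^\eta],\qquad \tau=n^{-2\eta}/N,$$

$$\tilde f(e)=\frac1n\sum_j\kappa(e-\tilde\varepsilon_j),\qquad g(e)=f(e+m).$$

Condition 9) gives

$$N^{-1/2}\le a\le2n^{-\alpha}h,\qquad n^\eta a=o(h_0),\qquad nh_0\tau\ge n^\eta. \tag{A.4}$$

By 3), $|\rho'(e)|\le C(1+|e|)^2$. Since $n^{2\eta}h_0\to0$, for $e\in T$ and $|s|\le2h_0$ we have

$$f(e+s)\asymp f(e),\qquad |f^{(k)}(e+s)|\le C(1+|e|)^{2k}f(e),\quad k\le3. \tag{A.5}$$

Given a design as in Lemma A.2, the Marcinkiewicz–Zygmund inequality yields $E|\Delta_j|^r\le C_ra^r$ for every $r\ge2$. By Markov's inequality, the event

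$$G=\{\max_j|\varepsilon_j|\le n^\eta,\ \max_j|\Delta_j|\le n^\eta a\}$$

therefore fails with conditional probability $O(n^{-r})$ for every $r$.

**Lemma A.3.** *(i) With probability tending to one, $\tilde f_{-i}(e)\ge cf(e)$ for all $i$ and all $e\in T$ with $f(e)\ge\tau$.*

*(ii) We have*

$$\int_T\frac{(\tilde f-g)^2}{f+\tau}=o_p(a^2),\qquad \int_T\frac{(\tilde f'-g')^2}{f+\tau}=o_p(n^{-\eta}a). \tag{A.6}$$

**Proof.** (i) Choose an interval of length $4\delta$ on which $K\ge c$, and cut the line into cells of length $\delta h_0$. On $G$ we have $|\Delta_j|\le\delta h_0$. So for each $e$ there is a cell within $h_0$ of $e$ such that $\kappa(e-\tilde\varepsilon_j)\ge c/h_0$ whenever $\varepsilon_j$ lies in that cell.

For the stated $e$, the expected number of errors in this cell is of order $nh_0f(e)\ge n^\eta$. By Chernoff's bound, with probability tending to one all these $O(n)$ cells contain at least half their expected number. Deleting one observation changes only the constant.

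(ii) Condition on a design as in Lemma A.2, and fix $e\in T$ and $k\in\{0,1\}$. Put $X_j=\kappa^{(k)}(e-\tilde\varepsilon_j)$. Let $E_j$ integrate out $\varepsilon_j$ alone, and let $\Pi_j=\mathrm{id}-E_j$. Then

$$\tilde f^{(k)}(e)=\frac1n\sum_jE_jX_j+\frac1n\sum_j\Pi_jX_j. \tag{A.7}$$

*The first sum.* The variable $\Delta_j-\ell_{jj}\varepsilon_j$ is free of $\varepsilon_j$. With $\lambda_j=(1-\ell_{jj})^{-1}=1+O(1/N)$, it follows that

$$E_jX_j=\lambda_j^{k+1}\int\kappa(s)\,f^{(k)}\big(\lambda_j(e-s+\Delta_j-\ell_{jj}\varepsilon_j)\big)\,ds .$$

On $G$, the argument of $f^{(k)}$ is $e-s+\Delta_j+O(h_0^2)$, because $n^\eta/N\le h_0^2$. Expand about $e+m$, using (A.5) and $\int s\kappa(s)\,ds=0$, to get

$$E_jX_j=g^{(k)}(e)+(\Delta_j-m)g^{(k+1)}(e)+O\{h_0^2(1+|e|)^6f(e)\}.$$

The middle term averages to zero over $j$, by the definition of $m$.

*The second sum.* The $\Pi_j$ are commuting orthogonal projections in $L^2$. Hence

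$$E\Big(\sum_j\Pi_jX_j\Big)^2=\sum_{j,l}E\{(\Pi_lX_j)(\Pi_jX_l)\}\le\sum_{j,l}E(\Pi_lX_j)^2. \tag{A.8}$$

For $l\ne j$, let $X_j^l$ be $X_j$ with $\varepsilon_l$ set to zero. Then $\Pi_lX_j=\Pi_l(X_j-X_j^l)$, and

$$|X_j|\le Ch_0^{-k-1},\qquad |X_j-X_j^l|\le Ch_0^{-k-2}|\ell_{jl}\varepsilon_l| .$$

On $G$, both $X_j$ and $X_j^l$ vanish unless $|\varepsilon_j-e|\le2h_0$. This last event is independent of $\varepsilon_l$ and has probability at most $Ch_0f(e)$. Also $E\{(1+\varepsilon_l^2)\mathbb 1_{G^c}\}\le h_0\tau$, by Cauchy–Schwarz. Therefore

$$E(\Pi_jX_j)^2\le C\,\frac{f(e)+\tau}{h_0^{2k+1}},\qquad E(\Pi_lX_j)^2\le C\ell_{jl}^2\,\frac{f(e)+\tau}{h_0^{2k+3}}\quad(l\ne j).$$

Since $\sum_l\ell_{jl}^2\le C/N\le Ch_0^2$, the second term of (A.7) has mean square at most $C\{f(e)+\tau\}/(nh_0^{2k+1})$.

Integrating the bounds for the two sums over $T$ gives

$$\int_T\frac{(\tilde f^{(k)}-g^{(k)})^2}{f+\tau}=O_p\Big(h_0^4+\frac{n^\eta}{nh_0^{2k+1}}\Big).$$

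This proves (A.6), because $h_0^4=o(a^2)$ and, by 9) and (A.4),

$$\frac1{nh_0}\le n^{-\alpha}a^2\log n,\qquad \frac1{nh_0^3}\le2n^{-\alpha}a\log^3n.\qquad ∎$$

We also use a standard maximal inequality [10, Theorems 2.6.4 and 2.14.1]. Let $\xi_1,\dots,\xi_n$ be i.i.d. random vectors and let $E\psi(\xi_1)^2<\infty$. Let $\{U_{\mathbf t}\}$ be a jointly Borel family of sets, indexed by a Euclidean ball, with VC dimension at most $d$. Then

$$E\sup_{\mathbf t}\Big|\sum_i\big\{(\psi\mathbb 1_{U_{\mathbf t}})(\xi_i)-E(\psi\mathbb 1_{U_{\mathbf t}})(\xi_i)\big\}\Big|^2\le C_d\,n\,E\psi(\xi_1)^2. \tag{A.9}$$

**Proof of Theorem 2.2.** All estimates are locally uniform in $\mathbf t$. Pathwise statements are made on $G$ and the event in Lemma A.3(i). Expectations are unconditional.

*Step 1: express the difference through one function.* We have

$$E\sum_{i:\,w_i>0}\frac{\tau\,\mathbb 1\{\varepsilon_i\in T\}}{f(\varepsilon_i)}\le CN\tau|T|\to0,$$

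so $\sum_{i:w_i>0}\tau/f(\varepsilon_i)=o_p(1)$. By (A.5), Lemma A.3(i) therefore applies at all the points $\varepsilon_i+s_i$ with $w_i>0$, with probability tending to one.

Also $0\le\tilde f-\tilde f_{-i}\le C/(nh_0)\le\tau$. So replacing $\tilde f_{-i}$ by $\tilde f+\tau$, or $g$ by $g+\tau$, changes the logarithm at $\varepsilon_i+s_i$ by at most $C\tau/f(\varepsilon_i)$. Since $\mathbf z_i^\top\mathbf e_1=1$ and $1/N\le a^2$,

$$Q(\mathbf t)-L(\mathbf t-m\mathbf e_1)=\frac1N\sum_iw_i\,\phi(\varepsilon_i+s_i)+o_p(a^2),\qquad \phi=\log\frac{\tilde f+\tau}{g+\tau}. \tag{A.10}$$

On $T$, both $\tilde f+\tau$ and $g+\tau$ are at least $c(f+\tau)$, and $|g'|\le Cn^{2\eta}g$. Thus

$$|\phi|\le C\,\frac{|\tilde f-g|}{f+\tau},\qquad |\phi'|\le C\,\frac{|\tilde f'-g'|+n^{2\eta}|\tilde f-g|}{f+\tau}.$$

Since $n^{5\eta}a\to0$, (A.6) gives

$$\int_T\phi^2f=o_p(a^2),\qquad \int_T\phi'^2f=o_p(n^{-\eta}a). \tag{A.11}$$

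*Step 2: the difference is almost constant.* By the fundamental theorem of calculus,

$$\frac1N\sum_iw_i\{\phi(\varepsilon_i+s_i)-\phi(\varepsilon_i)\}=\int_T\phi'Z_{\mathbf t},$$

where

$$Z_{\mathbf t}(e)=\frac1N\sum_iw_i\big(\mathbb 1\{\varepsilon_i\le e\}-\mathbb 1\{\varepsilon_i+s_i\le e\}\big).$$

We treat the mean $\bar Z_{\mathbf t}(e)=h^{-2}E\{w_1\int_{e-s_1}^ef\}$ and the fluctuation $Z_{\mathbf t}-\bar Z_{\mathbf t}$ separately.

By (A.5), $|\bar Z_{\mathbf t}'(e)|\le Ca(1+|e|)^2f(e)$ on $T$. At the endpoints of $T$, $|\bar Z_{\mathbf t}|\le CP(|\varepsilon|>n^\eta)=O(n^{-r})$ for every $r$. Moreover $|\phi|\le C\log n$, because $f$ is bounded and $\tilde f\le C/h_0$. Integration by parts, Cauchy–Schwarz and (A.11) now give

$$\Big|\int_T\phi'\bar Z_{\mathbf t}\Big|\le o(a^2)+Ca\Big(\int_T\phi^2f\Big)^{1/2}=o_p(a^2).$$

For fixed $e$, each summand of $NZ_{\mathbf t}(e)$ has the form $\psi\mathbb 1_{U_{\mathbf t}}$. Here

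$$\psi=w\,(2\cdot\mathbb 1\{\varepsilon\le e\}-1)\,\mathbb 1\{|\varepsilon-e|\le Ca\},$$

and $U_{\mathbf t}$ is the symmetric difference of the fixed set $\{\varepsilon\le e\}$ and the half-space $\{\varepsilon+r-\mathbf z^\top\mathbf t\le e\}$. These sets have VC dimension at most $3p+2$, and $E\psi^2\le Ch^2af(e)$. By (A.9),

$$E\sup_{\mathbf t}\{Z_{\mathbf t}(e)-\bar Z_{\mathbf t}(e)\}^2\le Caf(e)/N\le Ca^3f(e).$$

Cauchy–Schwarz, which needs no independence between $\phi$ and $Z_{\mathbf t}$, yields

$$\sup_{\mathbf t}\Big|\int_T\phi'(Z_{\mathbf t}-\bar Z_{\mathbf t})\Big|^2\le\int_T\phi'^2f\;\int_T\frac{\sup_{\mathbf t}(Z_{\mathbf t}-\bar Z_{\mathbf t})^2}{f}=o_p(n^{-\eta}a)\,O_p(n^\eta a^3)=o_p(a^4).$$

*Step 3: read off the maximizer.* Combining (A.10) with Step 2,

$$Q(\mathbf t)=L(\mathbf t-m\mathbf e_1)+\frac1N\sum_iw_i\phi(\varepsilon_i)+o_p(a^2).$$

The middle term is free of $\mathbf t$, and $m=O_p(a)$. So $Q$ satisfies (A.1) with centre $\mathbf t_n+m\mathbf e_1$, where $\mathbf t_n$ is given by (A.3). By Lemma A.1, a consistent maximizer exists, and each one satisfies

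$$\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta)=h^2\mathbf b+m\mathbf e_1-\mathbf A^{-1}\mathbf V+o_p(a).$$

Since $m=h^2\mu+o_p(a)$ and $\sqrt N\,\mathbf A^{-1}\mathbf V\xrightarrow{D}\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, this proves (2.5). The extra term $\sqrt Nh^2\mu$ tends to zero if $\mu=0$ or $nh^6\to0$.

Finally, $n^{-1}\sum_j\tilde\varepsilon_j=-m+O_p(n^{-1/2})$ and $\mathbf H\mathbf e_1=\mathbf e_1$. Adding the mean residual to the intercept therefore cancels $m\mathbf e_1$ up to $o_p(a)$, which gives (2.4). ∎
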